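# Weighted Neural Tangent Kernel: Nonnegative Weights Act as Masks, Signed Weights Break the Kernel Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weighted Neural Tangent Kernel (WNTK) describes lazy training with a separate learning rate for every parameter. It was proposed as a way to close the gap between kernels and neural networks. We determine how far the best rates can go for a two-layer ReLU network of width $m$ on $\{\pm1\}^d$, when they may depend on both the initialization and the target. The answer depends on their signs. With nonnegative rates, every predictor learned from $n$ samples is close to one that moves only $\widetilde O(n+d)$ parameters. This yields a polynomial sample barrier for every high-degree target, with no assumption on regularization or on the spread of the rates. For a parity of even degree $k\ge4$, the optimal sample complexity is $\widetilde\Theta((d/\log m)^{k-1})$, from polynomial to stretched-exponential width. With signed rates, polynomial width suffices to reproduce any even kernel of bounded degree on random inputs, and the same parity is learned from $O(1)$ samples.

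## 1 Introduction

A wide network trained by gradient descent behaves like a kernel machine for its Neural Tangent Kernel (NTK) (Jacot et al., 2018). Tan, Wu and Huang (2021) suggested that the optimizer is partly responsible for the weak performance of this kernel. Giving parameter $\theta_p$ the learning rate $\eta a_p$, they obtained the WNTK

$$\mathcal A(x,x')=\sum_{p=1}^P a_p\,\partial_{\theta_p}f(\theta,x)\,\partial_{\theta_p}f(\theta,x'),\qquad a_p\in\mathbb R .$$

They improved on the NTK by tuning one weight per layer, and pointed to element-wise weights as a source of further gains. This leaves a basic question open: **how good is the best WNTK?**

The usual kernel lower bounds do not answer it. They show that one $n$-dimensional space cannot approximate many orthogonal targets, so they need a kernel chosen before the target. Approximation bounds do not answer it either, because at large polynomial width the tangent features can approximate the target. In addition, the weights may range over arbitrarily many scales, and they may select atypical neurons, which destroys the independence of the features.

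Our contributions are as follows.

1. Nonnegative weights do little more than freeze parameters. Every WNTK predictor from $n$ samples is close to the span of $\widetilde O(n+d)$ tangent features, chosen without looking at the data (**Theorem 1**).

2. For every target, no nonnegative weights learn its components of degree at least $k$ from fewer than about $(d/\log m)^{k-1}$ samples (**Theorem 2**). This is tight for parities (**Theorem 3**). For regularized regression, a corresponding bound holds at any depth (**Theorem 4**).

3. Signed weights on the output layer reproduce any even kernel of bounded degree at polynomial width (**Theorem 5**). They learn a parity from $O(1)$ samples. Nonnegative weights need width $\exp(d^{\Omega(1)})$ even to reach $d^{k-1-\Omega(1)}$ samples.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 treats nonnegative weights, and Section 5 constructs the signed ones. The remaining proofs are in the Appendix.

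## 2 Related Work

Polynomial barriers for kernel and neural tangent regression were proved by Ghorbani et al. (2021), Mei et al. (2022) and Montanari and Zhong (2022). Dimension arguments cover every kernel that is independent of the target (Kamath et al., 2020; Daniely and Malach, 2020; Abbe et al., 2022). Lower bounds for random features and neuron pruning restrict the size of the whole feature pool (Yehudai and Shamir, 2019; Malach et al., 2020). To our knowledge, none of these covers target-dependent weights on a pool large enough to represent the target.

Optimizing nonnegative kernel weights under a trace constraint amounts to $\ell_1$-type regularization (Micchelli and Pontil, 2005). See Sinha and Duchi (2016) for reweighted random features and Bach (2017) for the infinite-width problem. Theorem 4 uses this connection. Theorems 1 and 2 have no such constraint. Their split into large and small weights resembles the spectral split of Bartlett et al. (2020). We also use the sorted blocks of Candès et al. (2006), Maurey's sampling argument (Pisier, 1981), and the decoupling approach to Gram matrices in Vershynin (2012).

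Per-parameter rates are learned in Meta-SGD (Li et al., 2017). Von Oswald et al. (2021) found that learned nonnegative rates become sparse, and that binary masks match them on several benchmarks, though not on all. Negative rates have been studied in meta-learning by Bernacchia (2021) and Starshak (2022). Simon et al. (2022) realize dot-product kernels by designing the activation. Theorem 5 keeps the ReLU network fixed and reaches kernels with no rotational symmetry.

## 3 Recap of WNTK

Inputs are uniform on $\{\pm1\}^d$. We take the two-layer case of the bias-free architecture of Tan et al.:

$$f(\theta,x)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(w_j\cdot x),\qquad w_j=W_j/\sqrt d,\qquad \sigma(t)=\max(t,0),$$

with independent standard Gaussian $v_j$ and $W_{ji}$. Up to nonzero scalar factors, the tangent features are

$$\phi_{j0}(x)=\sigma(w_j\cdot x),\qquad \phi_{ji}(x)=x_i\,\dot\sigma(w_j\cdot x)\quad(1\le i\le d),$$

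where $\dot\sigma=\mathbf 1_{(0,\infty)}$. We call them output and input features. Absorbing the squared factors into the weights, which preserves signs, we write

$$\mathcal A(x,x')=\sum_p a_p\phi_p(x)\phi_p(x').$$

Let $\mathcal X=(x^{(1)},\dots,x^{(n)})$ be independent inputs with labels $\mathcal Y\in\mathbb R^n$. A **WNTK predictor** is any function

$$h=\sum_{l=1}^n\beta_l\,\mathcal A(\cdot,x^{(l)}),\qquad\beta\in\mathbb R^n .$$

Training the linearized network from zero output with rates proportional to $a$ always produces such a function, whatever the loss, batch size, momentum or stopping time. Ridge regression corresponds to $\beta=(\mathcal A(\mathcal X,\mathcal X)+\lambda I)^{-1}\mathcal Y$.

For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the cube, and $\|h\|_n^2=\frac1n\sum_l h(x^{(l)})^2$. We write $\chi_S(x)=\prod_{i\in S}x_i$, and $\mathsf P_{\ge k}$ for the projection onto the span of the $\chi_S$ with $|S|\ge k$. A **mask** is a set $M$ of parameters, and $V_M=\operatorname{span}\{\phi_p:p\in M\}$.

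Throughout, $d$ is large and

$$\ell=\log(md),\qquad \kappa=(\log d)^{C_0},$$

where $C_0$ is an absolute constant. Section 4 assumes $\ell\le d^{1/4}$. "With high probability" (w.h.p.) means probability $1-o(1)$ over the initialization. "With overwhelming probability" (w.o.p.) means probability at least $1-e^{-c\log^2d}$ over the inputs. Tildes hide powers of $\log d$.

## 4 Theory: Nonnegative Weights and the Kernel Barrier

### 4.1 Equivalence between Weighting and Freezing

**Theorem 1 (Nonnegative Weights Act as Masks).** *Fix $A>1$. W.h.p., the following holds for every $a\ge0$ and all integers $n,s$ with $\kappa(n+d)\le s\le d^A$. There is a random mask $M$ with $|M|\le2s$, whose law depends only on $a$ and $s$, such that w.o.p. every WNTK predictor $h$ has approximants $h_M\in V_M$ with*

$$\mathbb E_M h_M=h,\qquad \mathbb E_M\|h_M-h\|^2\le\frac{\kappa n}{s}\,\|h\|_n^2 .$$

**Proof Sketch.** We show that any $s$ tangent features, however they were selected, have a Gram matrix on a fresh sample with smallest eigenvalue $\widetilde\Omega(s)$. The weights outside the $s$ largest therefore act as a ridge comparable to their total mass. This bounds the $\ell_1$ norm of their coefficients, so they can be subsampled. Appendix A.3 gives the details.

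Theorem 1 compares the two ways of training. Suppose that a target $f_*$ satisfies $|f_*|\le1$, and take $s=\lceil\kappa(n+d)/\varepsilon\rceil$ for a fixed $\varepsilon\in(0,1)$. Suppose that, on the event of the theorem, some predictor with $\|h\|_n=O(1)$ has $\|h-f_*\|^2\le\varepsilon$. Then $\mathbb E_M\operatorname{dist}(f_*,V_M)^2=O(\varepsilon)$.

Least squares over $V_M$ on $N$ fresh samples with bounded noise variance, clipped to $[-1,1]$, has expected error at most $8\operatorname{dist}(f_*,V_M)^2+C|M|(1+\log N)/N$ (Györfi et al., 2002, Theorem 11.3). So a mask achieves error $O(\varepsilon)$ from $\widetilde O((n+d)/\varepsilon^2)$ samples. The same mask law serves every target that $a$ learns.

### 4.2 Sample Complexity of the Best Nonnegative WNTK

For a target $f_*$ with $\|f_*\|\le1$ and a fixed integer $k\ge2$, define

$$I_k=\max_i\sum_{|S|=k,\ i\in S}\langle f_*,\chi_S\rangle^2\le1,\qquad \mu^2=\Big(\frac\ell d\Big)^{k-1}\Big(I_k+\frac\ell d\Big).$$

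**Theorem 2 (Barrier for Target-Dependent Weights).** *Fix $f_*$. W.h.p., for every $a\ge0$ and every $n$, w.o.p. every WNTK predictor $h$ satisfies*

$$\|h-f_*\|^2\ \ge\ \|\mathsf P_{\ge k}f_*\|^2-\kappa\,\mu\sqrt{n+d}\,\big(1+\|h\|_n\big).$$

**Proof Sketch.** Each tangent feature has correlation $O(\mu)$ with $\mathsf P_{\ge k}f_*$. We show that sparse combinations of features cannot exploit cancellation, so a unit vector in $V_M$ has correlation $\widetilde O(\mu\sqrt{|M|})$. Theorem 1 transfers this bound to $h$. See Appendix A.4.

Any method whose squared training error is no worse than that of the zero function has $\|h\|_n\le2\|\mathcal Y\|/\sqrt n$. For $k\ge3$ and labels of bounded mean square, such a method therefore needs $\widetilde\Omega((d/\ell)^{k-1})$ samples to learn any fixed amount of $\mathsf P_{\ge k}f_*$. If no coordinate is distinguished, so that $I_k=O(\ell/d)$, it needs $\widetilde\Omega((d/\ell)^k)$.

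The weights may be computed from the initialization, the target and unlimited independent validation data. By a union bound, they may also be selected from polynomially many candidates using the training set.

**Theorem 3 (Tightness for Parities).** *Let $f_*=\chi_S$, where $|S|=k\ge4$ is even, and let $m\ge d^{2k}$. W.h.p., there are weights $a\ge0$ for which ridge regression with $\lambda=1$ on $n$ noiseless samples satisfies*

$$\mathbb E_{\mathcal X}\|h-\chi_S\|^2\le\frac Cn\Big(\frac d{\log m}\Big)^{k-1}+o(1).$$

The proof is in Appendix A.5. Together, Theorems 2 and 3 give the sample complexity of the best nonnegative WNTK at any fixed error in $(0,1)$:

$$n^\star=\widetilde\Theta\big((d/\log m)^{k-1}\big).$$

The plain NTK needs $\Omega(d^k)$ samples, since by permutation symmetry its $n$ sections capture on average at most $n/\binom dk$ of the squared norm of $\chi_S$. At polynomial width, optimal element-wise weights thus save one factor of $d$ on this bound, up to logarithms.

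### 4.3 Regularized WNTK at Any Depth

Consider any network $f(\theta,x)=F(\theta',w_1\cdot x,\dots,w_m\cdot x)$ with the same first layer, and condition on its other, independent, parameters $\theta'$. Let $\phi_1,\dots,\phi_P$ be its tangent features. Assume that $\nu_p=\mathbb E_W\phi_p(x)^2$ is finite. This number does not depend on $x$. Define $\mu$ as above, now with $\ell=\log(Pd)\le d^{1/4}$.

**Theorem 4 (Any Depth and Activation).** *Fix $f_*$. W.h.p., simultaneously for all $a\ge0$, all training sets and all $\lambda>0$, the ridge estimator satisfies*

$$\|h-f_*\|^2\ge\|\mathsf P_{\ge k}f_*\|^2-C\mu\,\|\mathcal Y\|\sqrt{\textstyle\sum_pa_p\nu_p/\lambda}.$$

The proof is in Appendix A.6. Here the weights may be fitted on the training set itself. In return, the bound weakens when $\lambda$ is much smaller than the kernel's scale $\sum_pa_p\nu_p$.

## 5 Algorithm: Signed Weight Construction

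We return to two layers and allow $a_p<0$. An **even kernel of degree $k$** is a function

$$K(x,x')=\sum_{S,T}c_{ST}\,\chi_S(x)\chi_T(x'),\qquad c_{ST}=c_{TS},$$

where $S,T$ have even size at most $k$, and $k\ge2$ is even. The parity restriction comes from the architecture: every bias-free ReLU tangent feature is a linear function plus an even one.

**Theorem 5 (Universality of Signed Weights).** *Fix positive integers $k,N,B$ with $k$ even. There is $C$ such that the following holds for $m\ge d^C$. For any even kernel $K$ of degree $k$ with $\sum c_{ST}^2\le B$, and any $0\le\Lambda\le B$, w.h.p. there are real weights on the output layer for which $|\mathcal A|\le d^C$ everywhere and*

$$|\mathcal A(x,x)-\Lambda|\le d^{-N}\quad\text{for all }x,$$

$$\Big|\mathcal A(x,x')-K(x,x')-\Lambda\frac{x\cdot x'}{2d}\Big|\le d^{-N}\quad\text{whenever }|x\cdot x'|\le d^{3/4}.$$

All distinct pairs among polynomially many random inputs satisfy the last condition w.o.p. For example, let $K$ be positive semidefinite with constant diagonal $K_0$, and put $\Lambda=2(K_0+\lambda)$ for a fixed $\lambda>0$. WNTK interpolation then reproduces ridge regression, with ridge $\lambda$, for $K$ plus a linear kernel.

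**Proof.** Write $z=x\cdot x'/d$. A Gaussian neuron sees a pair of inputs through the vectors $\xi=t_1x+t_2x'$. We recover both inputs from $\xi$ by polynomial operations and then convert the polynomial into learning rates. Steps 1–3 treat $\Lambda=0$.

*Step 1: Separating the two inputs.* Put $\alpha=t_1^2+t_2^2$, $\delta=t_1^2-t_2^2$ and $\zeta=\delta^2$, so that $\alpha^2-\zeta=4t_1^2t_2^2$. Since $x_i^2=x_i'^2=1$, coordinate-wise expansion gives

$$\xi^3-(2\alpha+\delta)\xi=-2t_1\delta\,x,\qquad \xi^3-(2\alpha-\delta)\xi=2t_2\delta\,x'.\tag{1}$$

Let $M_q(\xi)=\frac1d\sum_i\xi_i^{2q}$ and $\Delta=M_2-M_1^2$. We have $\xi_i^2=\alpha+2t_1t_2x_ix_i'$, and hence $\xi_i^4=2\alpha\xi_i^2-\zeta$. It follows that

$$\Delta=(\alpha^2-\zeta)(1-z^2),\qquad \alpha\Delta=\tfrac12(M_3-M_1M_2),\qquad \zeta\Delta=M_1M_3-M_2^2.\tag{2}$$

*Step 2: Building a polynomial in $\xi$ alone.* Pad the monomials of $K$ with even powers of $x_1$ and $x_1'$. This extends $K$ to a symmetric polynomial $\widetilde K$ that is homogeneous of degree $k$ in each argument.

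Let $N'=2(N+k)+1$, and let $\psi(y)=\sum_{q\le N'}\psi_qy^q$ be a polynomial to be chosen. Treating $\xi,\alpha,\delta$ as independent variables, set

$$Q_1=\widetilde K\big(\xi^3-(2\alpha+\delta)\xi,\ \xi^3-(2\alpha-\delta)\xi\big)\sum_{q=0}^{N'}\psi_q\,\Delta(\xi)^q(\alpha^2-\delta^2)^{N'-q}.$$

Symmetry of $\widetilde K$ makes $Q_1$ even in $\delta$. It is therefore a polynomial in $(\xi,\alpha,\zeta)$, of degree at most $E=2k+2N'$ in $(\alpha,\zeta)$.

In $\Delta^EQ_1$, write each $\Delta^E\alpha^i\zeta^j$ as $\Delta^{E-i-j}(\alpha\Delta)^i(\zeta\Delta)^j$ and substitute the last two identities of (2). The result is a polynomial $Q(\xi)$ of bounded degree, whose coefficients have total size $d^{O(1)}$. By (1) and (2),

$$Q(t_1x+t_2x')=K(x,x')\,b(z)\,t_1^2t_2^2\,R(t_1,t_2),\tag{3}$$

where

$$b(z)=(1-z^2)^E\psi(1-z^2),\qquad t_1^2t_2^2R=(4t_1t_2)^k(t_1^2-t_2^2)^{2k}(2t_1t_2)^{2E+2N'}.$$

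The polynomial $R$ is nonzero, nonnegative, homogeneous and even in each variable. Let $2D$ be the degree of $t_1^2t_2^2R$.

*Step 3: Converting it into rates.* Obtain $Q^\sharp$ from $Q$ by replacing each $\xi_i^q$ by the monic Hermite polynomial $\mathrm{He}_q(W_i)$. For $W\sim\mathcal N(0,I_d)$,

$$\mathbb E\big[Q^\sharp(W)e^{\mathrm iW\cdot\xi}\big]=Q(\mathrm i\xi)\,e^{-\|\xi\|^2/2}.$$

Set $\omega=(-d)^DQ^\sharp$ and $w=W/\sqrt d$. Consider the law of $(w\cdot x,w\cdot x')$ weighted by $\omega(W)$. By (3), this signed measure has Fourier transform

$$K(x,x')\,b(z)\,t_1^2t_2^2\,\widehat H_z(t),\qquad \widehat H_z(t)=R(t)\,e^{-(t_1^2+t_2^2+2zt_1t_2)/2}.$$

If $x=x'$, the measure vanishes because $b(1)=0$. If $|z|<1$, then $H_z$ is a Schwartz function and the measure has density $K(x,x')b(z)\,\partial_1^2\partial_2^2H_z$. The second derivative of $\sigma$ is the point mass at zero, so integration by parts gives

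$$\mathbb E\big[\omega(W)\sigma(w\cdot x)\sigma(w\cdot x')\big]=K(x,x')\,b(z)J(z),\qquad J(z)=H_z(0)=\frac1{4\pi^2}\int\widehat H_z .$$

The function $J$ is positive, even and analytic on $(-1,1)$. It depends on neither $d$ nor $\psi$. Choose $\psi(1-z^2)$ to be the Taylor polynomial of degree $2N'$ of $1/(J(z)(1-z^2)^E)$. Then $b(z)J(z)=1+O(z^{2N'+2})$. Since $|K|=O(d^k)$, the expectation equals $K(x,x')+o(d^{-N})$ for $|z|\le d^{-1/4}$.

*Step 4: Setting the diagonal.* The arc-cosine formula (Cho and Saul, 2009) reads

$$2\,\mathbb E[\sigma(w\cdot x)\sigma(w\cdot x')]=\frac z2+\frac{\sqrt{1-z^2}+z\arcsin z}{\pi},$$

which equals $1$ at $z=1$. Let $T(z)$ be the Taylor polynomial of degree $4N+4$ of the last fraction. It is an even kernel of bounded degree and norm. Apply Steps 1–3 to $K-\Lambda T$, and add the constant $2\Lambda$ to $\omega$. The expected kernel now has the required values up to $o(d^{-N})$.

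*Step 5: Passing to finite width.* Set

$$a_{j0}=\frac1m\,\omega(W_j)\,\mathbf 1\{\|W_j\|^2\le4d\},\qquad a_{ji}=0\quad(i\ge1).$$

By Cauchy–Schwarz, truncation changes each expectation by $e^{-\Omega(d)}$. Each kernel value is an average of $m$ independent terms bounded by $d^{O(1)}$. Hoeffding's inequality and a union bound over the $4^d$ pairs finish the proof. ∎

**Corollary (Dimension-Free Learning).** *Fix $k$, $r$ and $n$. Let $V$ be an $r$-dimensional space of even polynomials of degree at most $k$, and let $m\ge d^C$. There are signed weights, independent of the sample, such that with probability at least $1-C_{k,r}/n-o(1)$:*

- *the matrix $\mathcal A(\mathcal X,\mathcal X)$ is positive definite;*
- *for every $f_*\in V$ with $\|f_*\|\le1$, the WNTK interpolant of $f_*(\mathcal X)$ satisfies $\|h-f_*\|^2\le4/n+o(1)$.*

**Proof.** Let $u(x)\in\mathbb R^r$ list an orthonormal basis of $V$, and let $U$ have rows $u(x^{(l)})$. Apply Theorem 5 with $K(x,x')=u(x)\cdot u(x')$ and $\Lambda=\sqrt n$.

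Hypercontractivity bounds $\mathbb E\|u(x)\|^8$ by a constant. By the inequalities of Markov and Chebyshev, with probability $1-C_{k,r}/n$ we have $\max_l\|u(x^{(l)})\|^2\le\Lambda/2$ and $U^\top U\succeq\frac n2I$. Outside a further event of probability $o(1)$,

$$\mathcal A(\mathcal X,\mathcal X)=UU^\top+\Sigma+o(1),$$

where $\Sigma$ is diagonal with entries in $[\Lambda/2,\Lambda]$. Also $\mathcal A(\cdot,x^{(l)})=K(\cdot,x^{(l)})+o(1)$ in $L^2$, because the excluded inputs have probability at most $2e^{-\sqrt d/2}$.

Write $f_*=u\cdot\vartheta$. Up to $o(1)$ in $L^2$, the interpolant lies in $V$ and has coefficient vector

$$U^\top(UU^\top+\Sigma)^{-1}U\vartheta=\vartheta-(I+U^\top\Sigma^{-1}U)^{-1}\vartheta .$$

Since $U^\top\Sigma^{-1}U\succeq\frac{\sqrt n}2I$, the last term has norm at most $2/\sqrt n$. ∎

On the square loss, a weighted gradient step multiplies the residual by $I-\eta\mathcal A(\mathcal X,\mathcal X)$. For small $\eta$, training therefore converges to this interpolant despite the negative rates. Only output weights move, so after subtracting the initial output there is no linearization error.

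The signed weights use knowledge of $V$, but Theorem 2 grants nonnegative weights knowledge of the target itself. For a parity of even degree $k\ge4$, signed weights need polynomial width and $O(1)$ samples. For any fixed $0<\gamma\le1/4$, nonnegative weights need width $\exp(\widetilde\Omega(d^\gamma))$ to learn it from $d^{(k-1)(1-\gamma)}$ samples.

## 6 Conclusion

For two-layer ReLU networks, whether the WNTK escapes the kernel barrier depends on the signs of its weights. Nonnegative weights act as masks and face a sharp polynomial barrier. Signed weights reproduce all even kernels of bounded degree.

Our results concern the Boolean cube and relative rates that stay fixed during training. Two cases are covered only with regularization, by Theorem 4: deeper networks, and weights fitted freely on the training inputs. Their ridgeless versions remain open.

## A Appendix

### A.1 Notations and Standard Facts

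Write $L=\log d$. We take $C_0=150$ and make no attempt to optimize it. Constants $c,C>0$ depend only on fixed parameters such as $k$ and $A$. For matrices, $\|\cdot\|$ is the operator norm. We use three standard facts.

- **Hypercontractivity** (O'Donnell, 2014). A polynomial $G$ of degree $q$ in independent Gaussians or signs satisfies $\|G\|_{L^t}\le t^{q/2}\|G\|_{L^2}$ for $t\ge2$.
- **Concentration on the cube** (Boucheron et al., 2013, Theorem 5.3). Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. If $\sum_i(G(x^{\oplus i})-G(x))^2\le v$ for all $x$, then $\Pr(|G-\mathbb EG|>t)\le2e^{-t^2/v}$.
- **Matrix Chernoff** (Tropp, 2012, applied after truncation). Let $Y_1,\dots,Y_n$ be i.i.d. vectors, with $n$ and the dimension at most $d^{O(1)}$. If $\mathbb EY_lY_l^\top\preceq vI$ and $\|Y_l\|^2\le b$ w.o.p., then $\|\sum_lY_lY_l^\top\|\le C(nv+bL^2)$ w.o.p.

Gaussian tail bounds and a union bound show that w.h.p., for all $j\ne j'$,

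$$\tfrac12\le\|w_j\|^2\le2,\qquad \|w_j\|_\infty\le C\sqrt{\ell/d},\qquad |w_j\cdot w_{j'}|\le C\sqrt{\ell/d},\tag{4}$$

$$\sum_{i\in I}w_{ji}^2\le\tfrac14\quad\text{for all }I\subseteq[d]\text{ with }|I|\le d/L^2.\tag{5}$$

For (5), the failure probability is at most $m\,d^{q}2^{q/2}e^{-d/16}$ with $q=\lfloor d/L^2\rfloor$.

### A.2 Three Lemmas on Tangent Features

**Lemma 1 (Small Correlations).** *Let $w$ be a matrix with $d$ columns and independent $\mathcal N(0,1/d)$ entries. Fix a function $g$ on the cube and a function $\Phi$ with finite standard Gaussian $L^2$ norm $\|\Phi\|$. Fix integers $r,D\ge1$, and let $1\le\ell\le d^{1/4}$. Each of the following holds with probability at least $1-2e^{-3\ell}$.*

*(a) If $g=\mathsf P_{\ge r}g$, then $|\langle g,\Phi(w\,\cdot)\rangle|\le C(\ell/d)^{r/2}\|g\|\|\Phi\|$.*

*(b) If $\Phi$ is orthogonal to all polynomials of degree below $D$, then $|\langle g,\Phi(w\,\cdot)\rangle|\le Cd^{-D/8}\|g\|\|\Phi\|$.*

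**Proof.** Normalize both norms to one. In case (a) put $D=r$, and in case (b) put $r=0$. Let $\Phi_q$ be the Hermite component of degree $q$, and set $G_q=\langle g,\Phi_q(w\,\cdot)\rangle$.

The standard Gaussian vectors $wx$ and $wx'$ have coordinate-wise correlation $x\cdot x'/d$. Hence the $G_q$ are orthogonal and

$$\mathbb EG_q^2=\|\Phi_q\|^2\sum_S\langle g,\chi_S\rangle^2\,\mathbb E_y[\bar y^{\,q}\chi_S(y)],$$

where $y$ is uniform on the cube and $\bar y$ is the mean of its coordinates. Each $\mathbb E[\bar y^{\,q}\chi_S]$ is nonnegative, and it vanishes for $q<|S|$. In both cases, therefore, $G_q=0$ for $q<D$.

For $|S|\ge r$ and $u>0$,

$$\frac{(ud)^q}{q!}\,\mathbb E[\bar y^{\,q}\chi_S]\le\mathbb E[e^{ud\bar y}\chi_S]=(\tanh u)^{|S|}(\cosh u)^d\le u^re^{du^2/2}.$$

Take $u=\sqrt{q/d}$ and use $q!\,e^{q/2}\le2q^q$. This gives $\mathbb EG_q^2\le2(q/d)^{(q+r)/2}$.

Let $t=3\ell$ and $q_*=\lfloor d/(16t^2)\rfloor\ge c\sqrt d$. For $D\le q\le q_*$ we have $(t^2q/d)^{q/4}\le(t^2q/d)^{D/4}2^{-(q-D)}$. Hypercontractivity then gives

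$$\Big\|\sum_{q=D}^{q_*}G_q\Big\|_{L^t}\le\sqrt2\sum_{q=D}^{q_*}\Big(\frac qd\Big)^{r/4}\Big(\frac{t^2q}d\Big)^{q/4}\le Cd^{-r/4}\Big(\frac{t^2}d\Big)^{D/4}.$$

This is the required order in both cases. By Markov's inequality, the sum exceeds $e$ times this bound with probability at most $e^{-t}$.

The remaining terms have total second moment at most $\mathbb E|\bar y|^{q_*}\le(q_*/d)^{q_*/2}\le4^{-q_*}$. Their sum exceeds $d^{-D}$ in absolute value with probability at most $d^{2D}4^{-q_*}\le e^{-3\ell}$. ∎

**Lemma 2 (No Sparse Cancellation).** *Fix $A$. W.h.p., for every set $J$ of at most $d^A$ neurons and all vectors $b_j\in\mathbb R^d$,*

$$\Big\|\sum_{j\in J}(b_j\cdot x)\,\dot\sigma(w_j\cdot x)\Big\|^2\ge c\sum_{j\in J}\|b_j\|^2 .$$

**Proof.** Fix an integer $D>8(A+1)$ and let $Z\sim\mathcal N(0,1)$. Choose a bounded function $\psi$ with

$$\mathbb E[\psi(Z)Z^q\mathbf 1_{Z>0}]=\mathbb EZ^q=-\mathbb E[\psi(Z)Z^q\mathbf 1_{Z<0}]\qquad(0\le q<D).$$

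One can take $\psi$ polynomial on each of $[-1,0)$ and $(0,1]$ and zero elsewhere, since both moment matrices are invertible. Then $\psi$ and $\psi\dot\sigma-1$ are orthogonal to all polynomials of degree below $D$.

Write $\psi_j=\psi(w_j\cdot x)$ and $\dot\sigma_j=\dot\sigma(w_j\cdot x)$. Apply Lemma 1(b) to $w_j$, conditioning on $w_{j'}$ when $j'\ne j$. A union bound over $O(m^2d^2)$ events gives, w.h.p.,

$$\big|\langle x_i\psi_j,\,x_{i'}\dot\sigma_{j'}\rangle-\delta_{ii'}\delta_{jj'}\big|\le Cd^{-D/8}\quad\text{for all indices},$$

$$\big|\langle x_i\psi_j,\,x_{i'}\psi_{j'}\rangle\big|\le Cd^{-D/8}\quad\text{for }j\ne j'.$$

Restricted to $J$, the error matrices have at most $d^{A+1}$ rows and columns, so their norms are $o(1)$.

Let $F$ be the function in the statement, let $H=\sum_{j\in J}(b_j\cdot x)\psi_j$, and let $b^2=\sum_j\|b_j\|^2$. Then $\langle H,F\rangle\ge(1-o(1))b^2$ and $\|H\|^2\le(\|\psi\|_\infty^2+o(1))b^2$. Cauchy–Schwarz finishes the proof. ∎

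**Lemma 3 (Every Large Set of Features Is Nondegenerate).** *Suppose that (4) and the conclusion of Lemma 2 hold. Let $S$ be any set of $s$ parameters with $\kappa(n+d)\le s\le d^A$. Then w.o.p.*

$$\sum_{p\in S}\phi_p(\mathcal X)\phi_p(\mathcal X)^\top\succeq\frac{2s}\kappa\,I_n .$$

**Proof.** Put $\epsilon=L^{-12}$ and $R=\epsilon^{-6}L^2=L^{74}$.

*Step 1: Choosing a subset.* We choose $T\subseteq S$ as follows.

- If at least half of $S$ consists of output features, take those.
- Otherwise, if some coordinate $i$ occurs in at least $s/(2R)$ input features, take those and delete their common factor $x_i$. This conjugates their sample Gram matrix by a diagonal sign matrix, so it preserves the eigenvalues.
- Otherwise, take all input features in $S$.

In every case $s'=|T|\ge s/(2R)\ge R(n+d)$. The feature vector has the form

$$\phi^\rho(x)=\big(\iota_p(x)\,\rho(w_p\cdot x)\big)_{p\in T},$$

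where $w_p$ is the neuron of $p$ and $\rho\in\{\sigma,\dot\sigma\}$. Either all $\iota_p=1$, or each $\iota_p$ is a coordinate of $x$ and no coordinate occurs more than $s'/R$ times.

Call this vector $\phi$. By Lemma 2, $\Gamma=\mathbb E\phi\phi^\top\succeq cI$. Also $\operatorname{tr}\Gamma\le s'$, because every feature has norm at most one.

*Step 2: Concentration of quadratic forms.* We claim that for each fixed matrix $B$, w.o.p.

$$\big|\,\|B\phi(x)\|^2-\mathbb E\|B\phi\|^2\big|\le Cs'L^{-5}\|B\|^2.\tag{6}$$

Assume $\|B\|\le1$. First consider a smooth $\rho$ with $|\rho|\le2L$, $|\rho'|\le C/\epsilon$ and $|\rho''|\le C/\epsilon^2$. Let $\mathsf D$ be the matrix with columns $\phi^\rho(x^{\oplus i})-\phi^\rho(x)$. By Taylor's theorem,

$$\mathsf D_{pi}=-2\iota_p(x)\rho'(w_p\cdot x)\,w_{pi}x_i+O(\epsilon^{-2}w_{pi}^2)+O(L)\,\mathbf 1\{\iota_p\text{ is coordinate }i\}.$$

We bound the three terms separately.

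- Each neuron occurs at most $d$ times in $T$. By (4) and the row sums of its Gram matrix, the matrix with rows $w_p$ has squared norm at most $2d+Cs'\sqrt{\ell/d}\le Cs'/R$. The first term thus has squared norm at most $C\epsilon^{-2}s'/R$.
- The second term has squared Frobenius norm at most $C\epsilon^{-4}s'\ell/d$.
- The columns of the third term have disjoint supports, so its squared norm is at most $CL^2s'/R$.

Hence $\|\mathsf D\|^2\le C\epsilon^{-2}s'/R$. Summing over rows also gives $\|\mathsf D\|_F^2\le C\epsilon^{-2}s'$. For $G=\|B\phi^\rho\|^2$ we obtain

$$\sum_i\big(G(x^{\oplus i})-G(x)\big)^2\le\big(8\|\phi^\rho(x)\|^2+2\|\mathsf D\|_F^2\big)\|\mathsf D\|^2\le\frac{C(\epsilon s')^2}{L^2}.$$

Concentration on the cube yields $|G-\mathbb EG|\le\epsilon s'$ w.o.p.

Now let $\rho\in\{\sigma,\dot\sigma\}$. Choose smooth functions $\tilde\rho$ and $\rho_0$ obeying the bounds above, with

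$$\tilde\rho=\rho\ \text{ on }\epsilon\le|t|\le L,\qquad |\tilde\rho-\rho|\le1\ \text{ on }|t|\le\epsilon,\qquad \mathbf 1_{[-\epsilon,\epsilon]}\le\rho_0\le\mathbf 1_{[-2\epsilon,2\epsilon]}.$$

The Berry–Esseen theorem and (4) give $\mathbb E\|\phi^{\rho_0}\|^2\le C\epsilon s'$. By the smooth case, $\|\phi^{\rho_0}(x)\|^2\le C\epsilon s'$ w.o.p. By Hoeffding's inequality, $\max_{p\in T}|w_p\cdot x|\le L$ w.o.p.

On these events $\|\phi-\phi^{\tilde\rho}\|^2\le C\epsilon s'$, so the two quadratic forms differ by at most $CL\sqrt\epsilon\,s'=Cs'L^{-5}$. Both forms are always at most $d^{O(1)}$, so their means differ by the same order. This proves (6).

*Step 3: The smallest eigenvalue.* Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $2$. Its rank is at least $s'/2$. Put $Z_l=\Pi\phi(x^{(l)})$. Then $\mathbb EZ_lZ_l^\top\preceq2I$, and (6) gives w.o.p.

$$cs'\le\|Z_l\|^2\le2s'\quad\text{for all }l.$$

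It remains to bound the off-diagonal part of the Gram matrix $\mathsf G=(Z_l\cdot Z_{l'})$. Fix $J\subseteq[n]$, and let $B$ have the rows $Z_l$ with $l\notin J$. W.o.p., $\|B\|_F^2\le2ns'$, and matrix Chernoff gives $\|B\|^2\le Cs'L^2$.

Condition on such a $B$. The vectors $BZ_l$ with $l\in J$ are i.i.d., with second moment matrix at most $Cs'L^2I$. By (6), w.o.p.

$$\|BZ_l\|^2\le4ns'+Cs'^2L^{-3}\le Cs'^2L^{-3}.$$

A second application of matrix Chernoff gives $\|\mathsf G_{J,J^c}\|^2\le Cs'^2/L$ w.o.p.

For a uniformly random $J$, the off-diagonal part of $\mathsf G$ equals $4\,\mathbb E_J\mathsf G_{J,J^c}$, with the block padded by zeros. By Markov's inequality, w.o.p. the preceding bound fails for at most an $e^{-cL^2}$ fraction of the sets $J$. Each block has norm at most $d^{O(1)}$ in any case. The off-diagonal part therefore has norm $o(s')$, and $\mathsf G\succeq cs'I$.

Finally, the Gram matrix of the vectors $\phi(x^{(l)})$ dominates $\mathsf G$, and $cs'\ge2s/\kappa$. ∎

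### A.3 Proof of Theorem 1

Work on the event where (4) and the conclusion of Lemma 2 hold. It does not depend on $a$.

Sort the weights in decreasing order. Let $H$ contain the first $s$ parameters, or all of them if $P\le s$, and put $\tau=\sum_{p\notin H}a_p$. If $\tau=0$, take $M=H$ and $h_M=h$. Assume from now on that $\tau>0$.

Cut the sorted list into full blocks $S_1=H,S_2,\dots$ of size $s$, possibly followed by a partial block. Let $\alpha_b$ be the smallest weight in the full block $S_b$. Every weight in the next block is at most $\alpha_b$, so $\tau\le s\sum_b\alpha_b$.

Call a full block good if it satisfies the conclusion of Lemma 3. The expected total of $\alpha_b$ over the other blocks is at most $e^{-cL^2}\sum_b\alpha_b$. By Markov's inequality, w.o.p. the good blocks carry at least half of $\sum_b\alpha_b$. Since all weights are nonnegative,

$$\mathcal A(\mathcal X,\mathcal X)\succeq\frac{2s}\kappa\sum_{b\text{ good}}\alpha_b\,I\succeq\frac\tau\kappa I.\tag{7}$$

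A WNTK predictor can be written as $h=\sum_p\vartheta_p\phi_p$, with $\vartheta_p=a_p\,\phi_p(\mathcal X)^\top\beta$. By (7),

$$\sum_{p:\,a_p>0}\frac{\vartheta_p^2}{a_p}=\beta^\top\mathcal A(\mathcal X,\mathcal X)\beta\le\frac\kappa\tau\|\mathcal A(\mathcal X,\mathcal X)\beta\|^2=\frac{\kappa n}\tau\|h\|_n^2 .$$

Draw $p_1,\dots,p_s$ independently from outside $H$ with probabilities $a_p/\tau$. Set $M=H\cup\{p_1,\dots,p_s\}$ and

$$h_M=\sum_{p\in H}\vartheta_p\phi_p+\frac1s\sum_{t=1}^s\frac{\tau\vartheta_{p_t}}{a_{p_t}}\phi_{p_t}.$$

Then $\mathbb E_Mh_M=h$. Since $\|\phi_p\|\le1$,

$$\mathbb E_M\|h_M-h\|^2\le\frac\tau s\sum_{p:\,a_p>0}\frac{\vartheta_p^2}{a_p}\le\frac{\kappa n}s\|h\|_n^2.\qquad∎$$

### A.4 Proof of Theorem 2

The bound is trivial for $n\ge d^k$, so assume $n<d^k$. Put $g=\mathsf P_{\ge k}f_*$ and $s=\lceil\kappa(n+d)\rceil$, and use the preceding results with $A=k+1$.

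*Single features.* The function $x_ig$ has a component of degree $k-1$ with squared norm at most $I_k$. Its remaining part has degree at least $k$ and norm at most one. Apply Lemma 1(a) to $g$ and to both parts of each $x_ig$. W.h.p.,

$$|\langle g,\phi_p\rangle|\le C\mu\quad\text{for all }p.\tag{8}$$

*Sparse combinations.* Let $|M|\le2s$ and $F\in V_M$. We must account for the exact relation $\phi_{j0}=\sum_iw_{ji}\phi_{ji}$. Whenever a neuron has more than $d/L^2$ input features in $M$, replace its features by all $d$ of its input features. The resulting mask $M'$ satisfies $V_M\subseteq V_{M'}$ and $|M'|\le2sL^2$.

Write

$$F=\sum_{p\in M'}\vartheta_p\phi_p=\sum_j(b_j\cdot x)\dot\sigma(w_j\cdot x),\qquad b_j=\vartheta_{j0}w_j+(\vartheta_{ji})_{i=1}^d.$$

If $\vartheta_{j0}\ne0$, the second summand of $b_j$ has at most $d/L^2$ nonzero coordinates. On the other coordinates, (4) and (5) give $\|b_j\|\ge|\vartheta_{j0}|/2$. It follows that $\|\vartheta\|_2^2\le C\sum_j\|b_j\|^2$, which is at most $C\|F\|^2$ by Lemma 2. With (8), this yields

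$$|\langle g,F\rangle|\le C\mu L\sqrt s\,\|F\|\le\tfrac14\kappa\mu\sqrt{n+d}\,\|F\|.$$

*WNTK predictors.* Theorem 1 gives $\mathbb E_Mh_M=h$ and $\mathbb E_M\|h_M\|\le\|h\|+\|h\|_n$. Hence

$$|\langle g,h\rangle|\le\tfrac14\kappa\mu\sqrt{n+d}\,\big(\|h\|+\|h\|_n\big).$$

If $\|h\|\ge2$, then $\|h-f_*\|\ge1\ge\|g\|$ and the theorem holds. Otherwise, combine the last bound with

$$\|h-f_*\|^2\ge2\langle f_*-h,g\rangle-\|g\|^2=\|g\|^2-2\langle g,h\rangle.\tag{9}$$

This completes the proof. ∎

### A.5 Proof of Theorem 3

Choose $i_0\in S$. Put $S'=S\setminus\{i_0\}$, $r=k-1$ and $t^2=(\log m)/(2r)$. With independent uniform signs $\varepsilon_i$, define

$$\omega(W)=\mathbb E_\varepsilon\prod_{i\in S'}\varepsilon_i\,e^{t\varepsilon_iW_i-t^2/2}.$$

Jensen's inequality gives $\mathbb E|\omega|\le1$ and $\mathbb E\omega^2\le e^{rt^2}=\sqrt m$.

Let $\mathsf N$ be the standard normal distribution function. Each exponential factor shifts a Gaussian mean, so

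$$\mathbb E[\omega(W)\dot\sigma(w\cdot x)]=\mathbb E_\varepsilon\Big[\prod_{i\in S'}\varepsilon_i\cdot\mathsf N\Big(\frac t{\sqrt d}\sum_{i\in S'}\varepsilon_ix_i\Big)\Big]=\gamma\,\chi_{S'}(x).$$

The last equality follows by substituting $\varepsilon_ix_i$ for $\varepsilon_i$. The constant $\gamma$ is a central difference of order $r$:

$$\gamma=(t/\sqrt d)^r\big(\mathsf N^{(r)}(0)+o(1)\big).$$

Here $\mathsf N^{(r)}(0)\ne0$ because $r$ is odd.

Let $\vartheta_j=\omega(W_j)/(m\gamma)$ and $F=\sum_j\vartheta_j\phi_{ji_0}$. Then $\mathbb EF=\chi_S$ and $\mathbb E\|F-\chi_S\|^2\le\gamma^{-2}m^{-1/2}=O(1/d)$. By the inequalities of Markov and Chebyshev, w.h.p. $\|F-\chi_S\|=o(1)$ and $\|\vartheta\|_1\le2/|\gamma|$.

Set $a_{ji_0}=|\vartheta_j|/\|\vartheta\|_1$ and all other weights to zero. Then $\mathcal A(x,x)\le1$, and the squared RKHS norm of $F$ is at most $\|\vartheta\|_1^2\le4/\gamma^2$.

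Fit ridge regression with $\lambda=1$ on $n+1$ samples. Each diagonal entry of the hat matrix is at most $1/2$, so each leave-one-out residual is at most twice the fitted residual. The sum of the squared fitted residuals is at most the ridge objective at $F$. By exchangeability, the estimator from $n$ samples satisfies

$$\mathbb E_{\mathcal X}\|h-\chi_S\|^2\le4\|F-\chi_S\|^2+\frac{16}{\gamma^2(n+1)}.$$

Since $\gamma^{-2}\le C(d/\log m)^{k-1}$, the theorem follows. ∎

### A.6 Proof of Theorem 4

Every tangent feature has the form $\Phi_p(wx)$ or $x_i\Phi_p(wx)$, where $w$ is the first-layer matrix and $\|\Phi_p\|^2=\nu_p$. Lemma 1 allows any number of rows. The argument for (8) therefore shows that w.h.p. $|\langle g,\phi_p\rangle|\le C\mu\sqrt{\nu_p}$ for all $p$, where $g=\mathsf P_{\ge k}f_*$.

The ridge estimator $h=\sum_p\vartheta_p\phi_p$ satisfies

$$\sum_{p:\,a_p>0}\frac{\vartheta_p^2}{a_p}=\beta^\top\mathcal A(\mathcal X,\mathcal X)\beta\le\frac{\|\mathcal Y\|^2}{4\lambda}.$$

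By Cauchy–Schwarz, $|\langle g,h\rangle|\le C\mu\|\mathcal Y\|\sqrt{\sum_pa_p\nu_p/\lambda}$. Inequality (9) completes the proof. ∎
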